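# Conjugate Barrier Information for Moment Cones in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual interior point methods for nonsymmetric cones use the gradient of the conjugate barrier and the inverse Hessian of the primal barrier. For the univariate moment cones, whose duals are the cones of nonnegative polynomials of degree $n$, the standard methods obtain the former from about $\sqrt n$ Newton steps and the latter from a dense factorization. We show that a polylogarithmic number of Newton steps suffices, and that both oracles can be evaluated in $n\operatorname{polylog}(n\kappa/\varepsilon)$ operations. Here $\kappa$ is a condition number and $\varepsilon$ is the accuracy. The bound on the number of steps comes from a maximum principle for Liouville's equation. We also solve atomic norm denoising and related semidefinite programs to high accuracy in $n^{3/2}$ operations, up to logarithmic factors.

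## 1 Introduction

An interior point solver can support a cone once it has oracles for a barrier of that cone. The algorithm of Dahl and Andersen [9] also needs the gradient of the conjugate barrier, called the *conjugate gradient*. This is the solution of an optimization problem, and it can cost far more than the other oracles. Kapelevich, Andersen and Vielma [18] reduce that problem to one scalar equation for seven cones. Chen and Goulart [8] treat further cones of this kind, and a finite recursion is available for chordal matrix cones [3]. A recent method [29] is designed to avoid the oracle altogether.

These results do not cover the univariate moment cones and their duals, the cones of nonnegative polynomials. Such cones arise in filter design, spectral estimation and sum-of-squares optimization. Their standard barrier is the negative log-determinant of a Toeplitz or Hankel matrix [22]. Its conjugate gradient is also of independent interest. It gives a canonical certificate of positivity [10], and it writes a positive polynomial as the reciprocal of a Christoffel function [20]. A formula like those of [18] is not to be expected, since the number of complex solutions of the defining equations is a Catalan number (see [14] and (2.5) below).

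In degree $n$, the primal gradient takes nearly linear time. The Newton systems, however, are solved by dense factorization in $O(n^3)$ operations [1, 12, 25], and path-following uses about $\sqrt n$ of them. Fast matrix multiplication lowers the total to about $n^{2.87}$ [17]. For atomic norm denoising, Hansen and Jensen [15] reach $O(n^2)$ per iteration by replacing the Hessian with a quasi-Newton approximation.

We reduce the number of steps to a polylogarithm and the cost of each step to nearly linear. This gives conjugate gradients in nearly linear time for the following cones.

- **Toeplitz cone,** the dual of the nonnegative trigonometric polynomials.
- **Hankel cones,** the duals of the polynomials nonnegative on a line, half-line or interval.
- **Atomic norm cone,** the bordered Toeplitz cone used in line spectral estimation [5].

Computing the conjugate gradient amounts to finding a finite Blaschke product with given critical points. The connection of that problem with Liouville's equation is due to Heins [16]; see also Kraus and Roth [19]. Its connection with moment problems is developed by Semmler and Wegert [26]. Our contribution is a quantitative use of the equation. We show that its linearization has an inverse of norm $O(\log n)$ in the supremum norm, everywhere in the cone. We then construct a path to the solution that is holomorphic in a strip of inverse polylogarithmic width. Polynomial extrapolation, an old device for following such paths [11], can therefore take long steps.

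Our second result is a nearly linear inverse Hessian operator. Like the fast direct Toeplitz solver of [21], it rests on a low-rank approximation of a singular kernel. To our knowledge, it gives the first subquadratic high-accuracy algorithm for atomic norm denoising.

All bounds count exact arithmetic operations. We have not optimized the logarithmic factors, and we make no claims about floating point behavior or about multivariate and matrix polynomials.

## 2 Preliminaries

### 2.1 Notation

Fix $n\ge1$, and let $\nu=n+1$ and $N=2n+1$. We write $\mathbb D$ for the closed unit disc, $\mathbb T$ for the unit circle, and $\mu$ for normalized arc length on $\mathbb T$. Let $v(z)=(1,z,\dots,z^n)^\top$. For a polynomial $p$, the polynomial $\bar p$ has the conjugate coefficients.

The norm $\|\cdot\|_\infty$ is the maximum modulus, taken over $\mathbb T$ for trigonometric polynomials and over $\mathbb D$ for other functions. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. An *operation* is an arithmetic operation, a comparison, or an evaluation of an elementary function.

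### 2.2 Cones and Barrier Functions

For $w=(w_j)_{|j|\le n}$ with $w_{-j}=\overline{w_j}$, let $T(w)=[w_{i-j}]_{i,j=0}^n$. We pair $w$ with a real trigonometric polynomial $r(z)=\sum_{|j|\le n}r_jz^j$ by $\langle w,r\rangle=\sum_jw_jr_j$. The *Toeplitz cone* and its dual are
$$\mathcal K=\{w:T(w)\succeq0\},\qquad \mathcal K^*=\{r:r\ge0\text{ on }\mathbb T\}.$$
The function $f(w)=-\log\det T(w)$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$. Writing $T=T(w)$, its gradient $g$ and Hessian $H$ satisfy
$$-g(w)=v^*T^{-1}v\ \text{ on }\mathbb T,\qquad \|x\|_w^2:=\langle x,H(w)x\rangle=\|T^{-1/2}T(x)T^{-1/2}\|_F^2 .$$
The conjugate barrier is $f^*(r)=\sup_w\{-\langle w,r\rangle-f(w)\}$. For $r\in\operatorname{int}\mathcal K^*$, its gradient $g^*$ is characterized by the fact that $w=-g^*(r)$ is the unique solution of $-g(w)=r$ in $\operatorname{int}\mathcal K$. Its Hessian at $r$ is $H(w)^{-1}$.

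We use two consequences of self-concordance. Let $w^\star=-g^*(r)$. First, if $g(w)+r$ has norm $\lambda<1$ in the norm dual to $\|\cdot\|_w$, then [23, Section 5.2]
$$\|w^\star-w\|_w\le\lambda/(1-\lambda).\tag{2.1}$$

Second, a *Newton step for $r$ with tolerance $\eta$* is $w^+=w-\tilde H^{-1}(g(w)+r)$, where $(1-\eta)H(w)\preceq\tilde H\preceq(1+\eta)H(w)$. For $\delta,\eta\le1/10$,
$$\|w-w^\star\|_{w^\star}\le\delta\quad\Longrightarrow\quad\|w^+-w^\star\|_{w^\star}\le6(\delta+\eta)\delta.\tag{2.2}$$
Indeed, $w^+-w^\star=\tilde H^{-1}(\tilde H-H_{\rm av})(w-w^\star)$, where $H_{\rm av}$ is the average Hessian on the segment $[w^\star,w]$. Each Hessian on that segment lies between $(1-\delta)^2H(w^\star)$ and $(1-\delta)^{-2}H(w^\star)$.

### 2.3 Orthogonal Polynomials

To each $w\in\operatorname{int}\mathcal K$ we associate the polynomials
$$k(z,\zeta)=v(\zeta)^\top T^{-1}v(z),\qquad \alpha(z)=k(z,0),\qquad a=\frac{\alpha}{\sqrt{\alpha(0)}},\qquad b(z)=z^{n+1}\bar a(1/z).$$
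We abbreviate $k(z,\bar z)$ to $k(z)$, and write $\alpha[w]$ when the dependence on $w$ matters. We need the Bernstein–Szegő theorem and the Christoffel–Darboux formula [27, Sections 1.7 and 2.2].

The first states that $w\mapsto\alpha[w]$ is a bijection from $\operatorname{int}\mathcal K$ onto the polynomials of degree at most $n$ that have no zero in $\mathbb D$ and are positive at $0$. Its inverse is
$$w_j=\int z^j\,\frac{\alpha(0)}{|\alpha(z)|^2}\,d\mu(z).\tag{2.3}$$
The second states that
$$F(z,\zeta):=(1-z\zeta)\,k(z,\zeta)=a(z)\bar a(\zeta)-b(z)\bar b(\zeta).\tag{2.4}$$
Dividing by $1-z\zeta$ and letting $\zeta\to1/z$ gives, for $r=-g(w)$,
$$W(z):=z^nr(z)=a(z)b'(z)-a'(z)b(z).\tag{2.5}$$

Both directions of the bijection take $O(n\log^2\nu)$ operations, using the fast Toeplitz solver and fast extended Euclidean algorithm of [7]. The polynomial $\alpha[w]$ comes from one Toeplitz system. In the other direction, put $a^\#(z)=z^n\bar a(1/z)$ and solve $z^n=p_1a^\#+p_2a$ with $\deg p_2<n$. On $\mathbb T$ we then have $|a|^{-2}=p_1/a+p_2/a^\#$, and the last term has only negative frequencies. So the Taylor coefficients of $p_1/a$ give $w$. By (2.5), $g(w)$ is available at the same cost.

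## 3 Conjugate Gradients

This section states the algorithm and its guarantees. The longer proofs are collected in Section 5.

### 3.1 Toeplitz Cone

Let $r\in\operatorname{int}\mathcal K^*$, and suppose a bound $\kappa_0\ge\max_{\mathbb T}r/\min_{\mathbb T}r$ is given. By homogeneity we may scale $r$ to have mean $2\kappa_0$. With $\kappa=4\kappa_0^2$, we then have
$$2\le r\le\kappa/2\quad\text{on }\mathbb T.\tag{3.1}$$
Throughout, we write
$$\Lambda=\nu^2\kappa,\qquad L=\log\Lambda\ge1 .$$

Our path is built from a spectral factor of $r$. We compute one by Graeffe iteration, as in [6].

**Lemma 3.1.** *Suppose (3.1) holds and $0<\eta\le1$. In $O(n\log^2(\Lambda/\eta))$ operations one can compute a polynomial $h$ of degree at most $n$ such that $\||h|^2-r\|_\infty\le\eta$ and $1\le|h|^2\le\kappa$ on $\mathbb D$.*

For such an $h$ and for $\sigma\in\mathbb R$, define
$$t=t(\sigma)=\frac1{1+e^{-\sigma}},\qquad r_\sigma(z)=h(tz)\,\bar h(t/z),\qquad w_\sigma=-g^*(r_\sigma).$$
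On $\mathbb T$ we have $r_\sigma=|h(tz)|^2\in[1,\kappa]$. As $\sigma$ runs over $\mathbb R$, the polynomial $r_\sigma$ moves from the constant $|h(0)|^2$ to $|h|^2$. The next proposition is the main step of the paper.

**Proposition 3.2.** *There are absolute constants $c_0,C_0$ with the following property. Let $h$ be a polynomial of degree at most $n$ with $1\le|h|^2\le\kappa$ on $\mathbb D$. For every real $\sigma_0$, the map $\sigma\mapsto\alpha[w_\sigma]$ extends holomorphically to the disc $|\sigma-\sigma_0|<R:=c_0/L^2$, and the extension satisfies $\|\alpha\|_\infty\le\Lambda^{C_0}$ there.*

For a sufficiently large absolute constant $C_1$, set
$$m=\lceil C_1L\rceil,\quad \eta=8^{-m},\quad \tau=\frac R{4m},\quad S=\log\frac{8\nu^3\kappa}\eta,\quad J=\Big\lceil\frac{2S}\tau\Big\rceil,\quad \sigma_j=-S+j\tau .$$

**Algorithm 1.**

1. Compute $h$ by Lemma 3.1, with error at most $\eta/(4\nu^2)$.
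2. For $-m<j\le0$, define $w^j$ by $T(w^j)=\nu|h(0)|^{-2}I$.
3. For $j=1,\dots,J$, find the point $\hat w$ with
$$\alpha[\hat w]=\sum_{i=1}^m(-1)^{i+1}\binom mi\,\alpha[w^{j-i}].$$
 Obtain $w^j$ from $\hat w$ by one Newton step for $r_{\sigma_j}$ with tolerance $\eta$.
4. Let $\delta_0=1/100$ and $\delta_{i+1}=12\delta_i^2$. Starting from $w^J$, take Newton steps for $r$ with tolerances $\delta_0,\delta_1,\dots$, as long as $\delta_i>\varepsilon$.

The Newton systems are solved by Proposition 4.2.

**Theorem 3.3.** *Suppose (3.1) holds and $0<\varepsilon<1/100$. Algorithm 1 is well defined and returns $w\in\operatorname{int}\mathcal K$ with*
$$\|w-w^\star\|_{w^\star}\le\varepsilon,\qquad w^\star=-g^*(r).$$
*It takes $O(L^4+\log\log(1/\varepsilon))$ Newton steps and $O\big(n\,(L^8+\log^4(1/\varepsilon))\big)$ operations in total.*

### 3.2 Hankel Cones

Consider polynomials $P$ of degree at most $2n$ on the real line. The substitution $x=\tan(\theta/2)$ turns $P(x)/(1+x^2)^n$ into a trigonometric polynomial of degree at most $n$. For $0\le j\le n$, the functions $x^j(1+x^2)^{-n/2}$ span the same space as the functions $e^{i(j-n/2)\theta}$. The Hankel moment matrix is therefore congruent to $T(w)$ through a fixed matrix, and the two barriers differ by a constant.

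For polynomials of degree at most $n$ on $[-1,1]$, substitute $x=\cos\theta$. Then $r$ is even in $\theta$ and $w$ is real. Splitting the same space into even and odd functions makes $T(w)$ block diagonal. The blocks are the usual moment matrices with weights $1$ and $1-x^2$ for even $n$, and $1+x$ and $1-x$ for odd $n$. So the standard barrier [22] is, up to a constant, the restriction of $f$ to real $w$. For even $r$, the point $-g^*(r)$ is real by uniqueness, and hence solves the restricted problem. A half-line is projectively equivalent to an interval.

Theorem 3.3 thus applies to all three cones. The input, the output and $\kappa$ refer to these trigonometric coordinates, which for $[-1,1]$ are Chebyshev coordinates.

### 3.3 Atomic Norm Cone

This cone consists of the triples $(u,x,w)$, with $u\in\mathbb R$ and $x\in\mathbb C^\nu$, such that
$$\begin{pmatrix}u&x^*\\x&T(w)\end{pmatrix}\succeq0 .$$
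Its barrier is $f(w)-\log(u-x^*T(w)^{-1}x)$. We use the pairing $pu+2\operatorname{Re}q^*x+\langle w,r\rangle$.

**Proposition 3.4.** *At an interior point $(p,q,r)$ of the dual cone, the negative conjugate gradient is*
$$w=-g^*\big(r-|q^*v|^2/p\big),\qquad x=-T(w)q/p,\qquad u=1/p+q^*T(w)q/p^2 .$$

*Proof.* Minimize the sum of the pairing and the barrier. The optimal $u$ is $1/p+x^*T^{-1}x$. The remaining terms in $x$ are $p\,x^*T^{-1}x+2\operatorname{Re}q^*x$. They are minimized at $x=-Tq/p$, with value $-\langle w,|q^*v|^2\rangle/p$. What is left is the problem defining $g^*$. ∎

## 4 Inverse Hessians

Let $z_1,\dots,z_N$ be the $N$th roots of unity in cyclic order. We identify $x\in\mathbb R^N$ with the moments of the signed measure having mass $x_i$ at $z_i$, so that $T(x)=\sum_ix_iv(z_i)v(z_i)^*$. This change of coordinates is a discrete Fourier transform. The dual coordinates of $r$ are its values $r(z_i)$.

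Call a real symmetric $N\times N$ matrix $M$ *structured* if we are given its diagonal, together with real vectors $p_i,q_j$ of fixed length such that
$$M_{ij}=\frac{p_i^\top q_j}{|z_i-z_j|^2}\qquad(i\ne j).$$

**Lemma 4.1.** *Let $M\succ0$ be structured, with condition number at most $B$, and let $0<\eta<1$. In $O(N\log^4(NB/\eta))$ operations one can factor, and solve a system with, a matrix $\tilde M$ satisfying $(1-\eta)M\preceq\tilde M\preceq(1+\eta)M$.*

**Proposition 4.2.** *If $T(w)\succ0$ has condition number at most $B$, then $H(w)^{-1}$ can be applied with tolerance $\eta$ in $O(n\log^4(\nu B/\eta))$ operations.*

Together with Theorem 3.3, this also gives the Hessian of $f^*$. Sums of structured matrices are structured, so Lemma 4.1 applies to entire Newton systems as well. Fix $\ell$, and consider
$$\begin{aligned}\min_{x,u}\quad&d^\top x+d_0u+\tfrac12x^\top Dx\\ \text{s.t.}\quad&T(b_j+D_jx)\succeq0\ \ (1\le j\le\ell),\qquad\begin{pmatrix}u&y^*\\y&T(b_0+D_0x)\end{pmatrix}\succeq0,\qquad u\le u_0,\end{aligned}\tag{4.1}$$
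where $D\succeq0$ and the $D_j$ are diagonal.

**Corollary 4.3.** *Suppose the data and the feasible points of (4.1) have norm at most $B$. Suppose also that a point is given at which all constraint matrices and the slack $u_0-u$ are at least $1/B$. Then a feasible $\varepsilon$-optimal point can be computed in $O(n^{3/2}\log^5(\nu B/\varepsilon))$ operations.*

After adding redundant bounds, (4.1) includes the dual of least squares fitting by a nonnegative polynomial [1], and the moment form of the envelope problem for two polynomials [25].

It also includes atomic norm denoising [5], which minimizes $\frac12\|\xi-y\|^2+\frac\lambda2(u+w_0)$ over $(u,\xi,w)$ in the atomic norm cone. The optimal $\xi$ for given $w$ is $T(T+\lambda I)^{-1}y$. Eliminating it leaves the minimization of $\frac\lambda2\big(y^*(T+\lambda I)^{-1}y+w_0\big)$ over $T=T(w)\succeq0$.

Section 6 contains the proofs of these three results.

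## 5 Proofs of Conjugate Gradients

### 5.1 Elementary Bounds

**Lemma 5.1.** *Let $w\in\operatorname{int}\mathcal K$, and suppose that $r=-g(w)$ satisfies $1\le r\le\kappa$ on $\mathbb T$.*

- *(a) We have $\|T\|\le\nu^2$ and $\|T^{-1}\|\le\kappa$. On $\mathbb D$, we have $\nu^{-2}\le k(z)\le\kappa$ and $|\alpha(z)|\ge1/(2\Lambda)$.*
- *(b) If $\|\hat w-w\|_w\le\delta\le1/2$, then $\|\alpha[\hat w]-\alpha\|_\infty\le2\kappa\delta$.*
- *(c) Let $\hat\alpha$ have degree at most $n$ and real constant term. If $\|\hat\alpha-\alpha\|_\infty\le\delta\le1/(20\Lambda)$, then $\hat\alpha=\alpha[\hat w]$ for a point $\hat w$ with $\|\hat w-w\|_w\le8\sqrt\nu\,\Lambda\delta$.*
- *(d) If $\|\hat r-r\|_\infty\le\delta\le1/(2\nu^2)$, then $\|{-g^*(\hat r)}-w\|_w\le2\nu^2\delta$.*

*Proof.* (a) Since $r\ge1$, we have $w_0\le\langle w,r\rangle=\nu$, so $\operatorname{tr}T\le\nu^2$. Also $\operatorname{tr}T^{-1}=\int r\,d\mu\le\kappa$. The lower bound on $k$ follows from $\|v\|\ge1$. The upper bound holds because $k$ is subharmonic and equals $r$ on $\mathbb T$.

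By Cauchy–Schwarz, $|a|^2\le k\le\kappa$. On $\mathbb T$ we have $|a|=|b|$, so (2.5) and Bernstein's inequality give
$$1\le|a|(|a'|+|b'|)\le2\nu\sqrt\kappa\,|a|.$$
This lower bound on $|a|$ extends to $\mathbb D$, where $a$ has no zero. Finally, $\alpha=a(0)a$ and $a(0)=\sqrt{k(0)}\ge1/\nu$.

(b) The matrix $T^{1/2}(T(\hat w)^{-1}-T^{-1})T^{1/2}$ has norm at most $2\delta$. Hence
$$|\alpha[\hat w](z)-\alpha(z)|\le2\delta\sqrt{k(0)k(z)}.\tag{5.1}$$

(c) Put $\theta=2\Lambda\delta\le1/10$. By (a), $|\hat\alpha/\alpha-1|\le\theta$ on $\mathbb D$. So $\hat\alpha$ has no zero in $\mathbb D$ and is positive at $0$. The ratio of the two densities in (2.3) lies in $[1-4\theta,1+4\theta]$. Thus $(1-4\theta)T\preceq T(\hat w)\preceq(1+4\theta)T$.

(d) For every direction $x$,
$$|\langle x,\hat r-r\rangle|\le\delta\|T(x)\|_F\le\nu^2\delta\|x\|_w .$$
Now apply (2.1). ∎

### 5.2 A Maximum Principle

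Let $\mathcal D=(1-|z|^2)^2\partial_z\partial_{\bar z}$. For $w\in\operatorname{int}\mathcal K$, put $\rho(z)=|W(z)|/k(z)$. From (2.4) and (2.5),
$$FF_{z\zeta}-F_zF_\zeta=-W(z)\bar W(\zeta).\tag{5.2}$$
Setting $\zeta=\bar z$ and using $\mathcal D\log(1-|z|^2)=-1$, we obtain Liouville's equation in the form
$$\mathcal D\log k=1-\rho^2\quad\text{on }\mathbb D.\tag{5.3}$$
The function $k$ is a sum of squared moduli of polynomials, so $\log k$ is subharmonic. Therefore
$$|W|\le k\quad\text{on }\mathbb D.\tag{5.4}$$

The linearization of (5.3) is governed by $\mathcal L=-\mathcal D+2\rho^2$. The coefficient $\rho$ can be exponentially small on most of the disc. Nevertheless, (5.3) itself supplies a supersolution of logarithmic size.

**Lemma 5.2.** *Let $u\in C^2(\mathbb D)$ be real, and suppose $|\mathcal Lu|\le A+2B\rho^2$ for constants $A,B\ge0$. Then $\|u\|_\infty\le(1+\log\nu)A+B$.*

*Proof.* By the Fejér–Riesz theorem, $-g(w)=|p|^2$ on $\mathbb T$ for a polynomial $p$ of degree at most $n$ with no zero in $\mathbb D$. The function $\log(k/|p|^2)$ is subharmonic and vanishes on $\mathbb T$, so it is nonpositive. By Cauchy–Schwarz,
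$$|p(z)|^2\le\langle w,|p|^2\rangle\,k(z)=\nu k(z).$$
Hence $M=1+\log(|p|^2/k)$ takes values in $[1,1+\log\nu]$. By (5.3),
$$\mathcal LM=1-\rho^2+2\rho^2M\ge1 .$$

For $A'>A$, the function $\psi=u-A'M-B$ satisfies $\mathcal L\psi<0$ on $\mathbb D$. At a maximum point of $\psi$ we have $\mathcal D\psi\le0$. This holds on $\mathbb T$ too, because the coefficient of $\mathcal D$ vanishes there. A positive maximum would therefore give $\mathcal L\psi\ge0$, so $\psi\le0$. Let $A'\downarrow A$, and repeat the argument for $-u$. ∎

We also need an interior estimate. For a real or complex $u\in C^2(\mathbb D)$,
$$|\nabla u(z)|\le C\,\frac{\|u\|_\infty+\|\mathcal Du\|_\infty}{1-|z|}.\tag{5.5}$$
This is the gradient estimate for Poisson's equation [13, Section 3.4], applied on the disc of radius $(1-|z|)/2$ about $z$.

### 5.3 Analyticity of the Path

Fix a real $\sigma_0$ and write $s=\sigma-\sigma_0$. In this subsection, $k_s,F_s,\alpha_s$ belong to $w_{\sigma_0+s}$, while $\rho$ and $\mathcal L$ belong to $w_{\sigma_0}$. For complex $s$ and $t=t(\sigma_0+s)$, define the polynomials
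$$W_s(z)=z^nh(tz)\bar h(t/z),\qquad \tilde W_s(\zeta)=\zeta^n\bar h(t\zeta)h(t/\zeta).$$
For real $s$, these are the polynomials $W$ and $\bar W$ in (5.2). In general, $|\tilde W_s(\bar z)|=|W_{\bar s}(z)|$.

The path was chosen so that (5.4) survives, up to a constant, when $s$ is complex.

**Lemma 5.3.** *If $|s|\le1/(80L)$, then $|W_s|\le Ck_0$ on $\mathbb D$.*

*Proof.* Let $t_0=t(\sigma_0)$, $\gamma=1-t_0$ and $\lambda=t/t_0$. Since $\lambda^{-1}=1+\gamma(e^{-s}-1)$, we have
$$|\lambda-1|\le\frac\gamma{20L},\qquad|\lambda^{-1}-1|\le\frac\gamma{20L}.$$
Each of the functions $u=\log|h|$, $\log|\bar h|$ and $\log k_0$ satisfies $\|u\|_\infty\le L$ and $\|\mathcal Du\|_\infty\le1$. By (5.5),
$$|u(x)-u(y)|\le C\quad\text{whenever }|x|,|y|\le1-\gamma/5\text{ and }|x-y|\le\gamma/L.\tag{5.6}$$

*Case 1: $1-\gamma/4\le|z|\le1$.* The points $t_0z$, $tz$, $t_0/z$ and $t/z$ have modulus at most
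$$\frac{(1-\gamma)(1+\gamma/20)}{1-\gamma/4}\le1-\gamma/4 .$$
Applying (5.6) to $h$ and $\bar h$, and then (5.4), gives $|W_s(z)|\le C|W_0(z)|\le Ck_0(z)$. We also obtain $|W_s(z)|\le\kappa|z|^n$.

*Case 2: $|z|\le1-\gamma/4$ and $n\gamma\ge4L$.* By the last bound and the maximum modulus principle,
$$|W_s(z)|\le\kappa(1-\gamma/4)^n\le\kappa e^{-L}=\nu^{-2}\le k_0(z).$$

*Case 3: $|z|\le1-\gamma/4$ and $n\gamma<4L$.* Put $y=z/\lambda$. Since $t/z=t_0/y$,
$$W_s(z)=\lambda^n\,\frac{h(tz)}{h(t_0y)}\,W_0(y).$$
Here $|\lambda|^n\le e^{1/5}$. Both pairs $(tz,t_0y)$ and $(z,y)$ meet the conditions of (5.6). So the quotient is bounded, and $|W_0(y)|\le k_0(y)\le Ck_0(z)$. ∎

*Proof of Proposition 3.2.* We first continue the diagonal of the kernel, and then bound the kernel off the diagonal.

**Step 1: a convergent majorant.** By the implicit function theorem, $w_\sigma$ is real analytic. For small real $s$ we can therefore expand
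$$u(s,z):=\log\frac{k_s(z)}{k_0(z)}=\sum_{j\ge1}u_j(z)s^j$$
in $C^2(\mathbb D)$, with real $u_j$. Let
$$E(s,z)=\frac{W_s(z)\tilde W_s(\bar z)}{k_0(z)^2}-\rho(z)^2=\sum_{j\ge1}E_j(z)s^j .$$
Lemma 5.3 and Cauchy's estimate give $\|E_j\|_\infty\le C(80L)^j$. If $c_0$ is small enough, then $R=c_0/L^2\le1/(80L)$ and
$$(1+\log\nu)\sum_{j\ge1}\|E_j\|_\infty R^j\le\frac1{20}.\tag{5.7}$$

Subtracting (5.3) at $0$ from (5.3) at $s$ gives
$$\mathcal Du=\rho^2-(\rho^2+E)e^{-2u}.\tag{5.8}$$
Equivalently,
$$\mathcal Lu=\rho^2\big(e^{-2u}-1+2u\big)+Ee^{-2u}.$$
Write $[s^j]$ for the coefficient of $s^j$. By Lemma 5.2,
$$\|u_j\|_\infty\le\tfrac12\big\|[s^j](e^{-2u}-1+2u)\big\|_\infty+(1+\log\nu)\big\|[s^j](Ee^{-2u})\big\|_\infty .$$
The right side involves only $u_1,\dots,u_{j-1}$. Put $U_j=\sum_{i\le j}\|u_i\|_\infty R^i$, with $U_0=0$. Summing the last inequality and using (5.7),
$$U_j\le\tfrac12\big(e^{2U_{j-1}}-1-2U_{j-1}\big)+\tfrac1{20}e^{2U_{j-1}}.$$
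If $U_{j-1}\le1/4$, the right side is less than $0.16$. By induction, $U_j\le1/4$ for all $j$. So the series for $u$ converges uniformly for $|s|\le R$ and $z\in\mathbb D$, and $|u|\le1/4$ there.

**Step 2: continuation of the kernel.** A polynomial in $(z,\zeta)$ is determined by its values at $\zeta=\bar z$ with $z\in\mathbb D$. The maximum modulus of those values is thus a norm on the finite-dimensional space containing the kernels. By Step 1, the Taylor series of $s\mapsto k_s$ converges in this norm for $|s|<R$.

Hence $k_s$, $F_s$ and $\alpha_s=k_s(\cdot,0)$ extend holomorphically to $|s|<R$, and
$$k_s(z,\bar z)=k_0(z)e^{u(s,z)}.$$
In particular, $u(s,\cdot)$ is a continuous logarithm of a smooth nonvanishing function, so it is smooth. The identity (5.2) persists with $\tilde W_s$ in place of $\bar W$, and therefore so does (5.8). Thus $|\mathcal Du|\le C$, and (5.5) gives
$$|\nabla_zu|\le\frac C{1-|z|}.\tag{5.9}$$

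**Step 3: the bound on $\alpha_s$.** Let $\beta_s(\zeta)=\zeta^{n+1}\alpha_s(1/\zeta)$. For real $s$ we have $\alpha_s=a(0)a$ and $\beta_s=a(0)\bar b$. Direct substitution of (2.4) and (2.5) then gives
$$\begin{aligned}F_s\,\alpha_s'(z)&=(\partial_zF_s)\,\alpha_s(z)+W_s(z)\,\beta_s(\zeta),\\ F_s\,\beta_s'(\zeta)&=(\partial_\zeta F_s)\,\beta_s(\zeta)+\tilde W_s(\zeta)\,\alpha_s(z).\end{aligned}\tag{5.10}$$
These identities are holomorphic in $s$, so they hold for $|s|<R$.

Fix $\theta$, and put $z=xe^{i\theta}$ and $\zeta=\bar z$ for $0\le x<1$. Then (5.10) is a linear differential equation for $Y(x)=(\alpha_s(z),\beta_s(\bar z))$. Let $G(x)=(1-x^2)k_0(z)>0$, so that $F_s(z,\bar z)=Ge^u$.

By Lemma 5.3, the off-diagonal coefficients of this equation have modulus at most $C/(1-x)$. The diagonal coefficients are $e^{i\theta}\partial_zF_s/F_s$ and $e^{-i\theta}\partial_\zeta F_s/F_s$. Since $F_0(z,\bar z)$ is real, (5.9) shows that each has real part at most $\frac12(\log G)'+C/(1-x)$. Consequently,
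$$\frac d{dx}\|Y\|^2\le\Big((\log G)'+\frac C{1-x}\Big)\|Y\|^2 .$$
We have $\|Y(0)\|=|k_s(0,0)|\le e^{1/4}G(0)$ and $G\le\kappa$. Integrating gives
$$|\alpha_s(z)|^2\le e^{1/2}\kappa^2(1-x)^{-C}.$$

Take $x=1-1/\nu$. For a polynomial of degree at most $n$, the maximum modulus on $\mathbb T$ is at most $x^{-n}\le e$ times the maximum on the circle of radius $x$. Therefore $\|\alpha_s\|_\infty\le\Lambda^{C_0}$. ∎

### 5.4 The Algorithm

*Proof of Lemma 3.1.* Write $r=|p|^2$ on $\mathbb T$, where $p(z)=p(0)\prod_{i=1}^n(1-\xi_iz)$, $p(0)>0$ and $|\xi_i|<1$. We have $|p|\ge1$ on $\mathbb D$, and $|p'|\le3n\sqrt\kappa$ for $|z|\le1+1/n$. Hence
$$|\xi_i|\le\Big(1+\frac1{3n\sqrt\kappa}\Big)^{-1}.$$

Define $r^{(0)}=r$ and $r^{(j+1)}(z^2)=r^{(j)}(z)\,r^{(j)}(-z)$. On $\mathbb T$, the polynomial $r^{(j)}$ is a positive multiple of $\prod_i|1-\xi_i^{2^j}z|^2$. Let $\eta'=\eta\Lambda^{-C}$ with $C$ large. For some $q=O(\log(\Lambda/\eta))$, the ratio $r^{(q)}/r^{(q)}(1)$ lies in $[1-\eta',1+\eta']$ on $\mathbb T$.

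Define densities by
$$\omega_q=1/r^{(q)}(1),\qquad \omega_j(z)=r^{(j)}(-z)\,\omega_{j+1}(z^2).$$
Then $(r^{(j)}\omega_j)(z)=(r^{(j+1)}\omega_{j+1})(z^2)$, so $|r\omega_0-1|\le\eta'$. The Fourier coefficients of $\omega_j$ with indices in $[-n,n]$ follow from those of $\omega_{j+1}$ by one convolution. We thus obtain the moments $\hat w$ of $\omega_0\,d\mu$ in $O(qn\log\nu)$ operations.

Let $w$ be the moments of $d\mu/r$. By (2.3), $\alpha[w]=p(0)p$. Moreover, $T(w)\succeq I/\kappa$, and $T(\hat w)$ lies between $(1-\eta')T(w)$ and $(1+\eta')T(w)$. The argument for (5.1) gives
$$\|\alpha[\hat w]-p(0)p\|_\infty\le2\nu\kappa\eta'.$$
Take $h=\alpha[\hat w]/\sqrt{\alpha[\hat w](0)}$. Since $p(0)\ge1$ and $|p|^2\le\kappa$, a large enough $C$ gives $\||h|^2-r\|_\infty\le\eta$. By (3.1), $1\le|h|^2\le\kappa$ on $\mathbb T$. These bounds extend to $\mathbb D$, because $h$ has no zero there. ∎

*Proof of Theorem 3.3.* We show by induction that
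$$\|w^j-w_{\sigma_j}\|_{w_{\sigma_j}}\le\eta\qquad(-m<j\le J).\tag{5.11}$$

**Initial points.** Bernstein's inequality gives $\big|\partial_t|h(tz)|^2\big|\le2n\kappa$ for $z\in\mathbb T$ and $0\le t\le1$. By the choice of $S$, the polynomial $r_\sigma$ is within $\eta/(4\nu^2)$ of $|h(0)|^2$ for $\sigma\le-S$. It is within the same distance of $|h|^2$ for $\sigma\ge S$. Lemma 5.1(d) now gives (5.11) for $j\le0$.

**Induction step.** By Proposition 3.2 and Cauchy's estimate, an $m$th finite difference of $\sigma\mapsto\alpha[w_\sigma]$ with spacing $\tau$ has norm at most
$$\tau^m\,m!\,R^{-m}\Lambda^{C_0}\le4^{-m}\Lambda^{C_0}.$$
By the induction hypothesis and Lemma 5.1(b), each $\alpha[w^{j-i}]$ is within $2\kappa\eta$ of $\alpha[w_{\sigma_{j-i}}]$. So the sum in Step 3 of the algorithm differs from $\alpha[w_{\sigma_j}]$ by at most
$$2^m\cdot2\kappa\eta+4^{-m}\Lambda^{C_0}=(2\kappa+\Lambda^{C_0})\,4^{-m}.$$
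Its constant term is real. For large $C_1$, Lemma 5.1(c) shows that $\hat w$ exists and that
$$\|\hat w-w_{\sigma_j}\|_{w_{\sigma_j}}\le\delta:=\Lambda^{C_2}4^{-m}\le1/10,$$
where $C_2$ depends only on $C_0$. Since $\eta\le\delta$, (2.2) bounds the error after the Newton step by
$$12\delta^2=12\Lambda^{2C_2}2^{-m}\eta .$$
This is at most $\eta$ for large $C_1$, which proves (5.11).

**Final steps.** Since $\sigma_J\ge S$, we have $\|r_{\sigma_J}-r\|_\infty\le\eta/(2\nu^2)$. By Lemma 5.1(d), $w^\star$ is within $\eta$ of $w_{\sigma_J}$ in the norm at $w_{\sigma_J}$. Hence
$$\|w^J-w^\star\|_{w^\star}\le\frac{2\eta}{1-\eta}\le\delta_0 .$$
By (2.2), the error after $i$ final steps is at most $\delta_i=(0.12)^{2^i}/12$.

**Cost.** We have $m,S=O(L)$ and $1/\tau=O(L^3)$, so $J=O(L^4)$. By Lemma 5.1(a), every Newton step starts at a point where $T$ has condition number at most $2\Lambda$. Each pass through Step 3 therefore costs $O(nL^4)$ operations, by Section 2.3 and Proposition 4.2. The $i$th final step costs $O(n(L+2^i)^4)$, and $2^i=O(\log(1/\varepsilon))$ throughout. Adding these costs to that of Lemma 3.1 gives the stated bound. ∎

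## 6 Proofs of Inverse Hessian Operators

### 6.1 Structured Matrices

*Proof of Lemma 4.1.* We approximate the kernel by an exponential sum, as in [4], and then use the factorization of a semiseparable matrix [28].

For $x=i-j\in\{1,\dots,N-1\}$,
$$\frac1{|z_i-z_j|^2}=\frac1{4\sin^2(\pi x/N)}=\frac{N^2}{4\pi^2}\sum_{l\in\mathbb Z}\frac1{(x+lN)^2}.\tag{6.1}$$
Let $0<\tau\le1$ and $\xi_l=e^{l\tau}$. For $y>0$, Poisson summation gives
$$\Big|y^2\tau\sum_{l\in\mathbb Z}\xi_l^2e^{-y\xi_l}-1\Big|\le\sum_{l\ne0}\big|\Gamma(2+2\pi\mathrm i\,l/\tau)\big|\le Ce^{-1/\tau}.$$
Applying this to each term of (6.1), we obtain the approximation
$$\frac{N^2}{4\pi^2}\,\tau\sum_{l\in\mathbb Z}\xi_l^2\,\frac{e^{-x\xi_l}+e^{-(N-x)\xi_l}}{1-e^{-N\xi_l}}$$
with the same relative error. Each summand is at most $4\xi_l$ when $\xi_l\le1$, and at most $4\xi_l^2e^{-\xi_l}$ otherwise.

Put $\eta'=\eta/(NB)$ and $1/\tau=\log(C/\eta')$. Keep only the terms with $\theta\le\xi_l\le1/\theta$, where $\theta=c\eta'/N^2$. Since (6.1) is at least $1/4$, this approximates it with relative error $\eta'$ by a sum $\sum_lc_l\lambda_l^{i-j}$ of $O(\log^2(NB/\eta))$ terms.

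Use this sum in place of $|z_i-z_j|^{-2}$ below the diagonal of $M$. Keep the diagonal, and extend symmetrically to obtain $\tilde M$. Then
$$\|\tilde M-M\|\le N\eta'\|M\|\le\eta\,\lambda_{\min}(M),$$
which gives the required matrix inequalities. For $i>j$ we have $\tilde M_{ij}=x_i^\top y_j$, where
$$x_i=(c_l\lambda_l^ip_i)_l,\qquad y_j=(\lambda_l^{-j}q_j)_l .$$
These vectors have length $d=O(\log^2(NB/\eta))$.

Starting from $S_0=0$, compute
$$\Delta_j=\tilde M_{jj}-x_j^\top S_{j-1}x_j,\qquad e_j=\frac{y_j-S_{j-1}x_j}{\Delta_j},\qquad S_j=S_{j-1}+\Delta_je_je_j^\top .$$
Let $P$ be unit lower triangular with $P_{ij}=x_i^\top e_j$ for $i>j$. Comparing entries column by column shows that $\tilde M=P\operatorname{Diag}(\Delta)P^\top$. The pivots $\Delta_j$ are positive because $\tilde M\succ0$. The recursion costs $O(Nd^2)$ operations, and systems with $P$ or $P^\top$ are solved by running sums in $O(Nd)$ operations. ∎

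### 6.2 Toeplitz Cone and Semidefinite Programs

*Proof of Proposition 4.2.* In the coordinates of Section 4, the Hessian has entries $M_{ij}=|k(z_i,\bar z_j)|^2$. Its diagonal consists of the squared values of $g(w)$. By (2.4),
$$|z_i-z_j|^2M_{ij}=\big|a(z_i)\overline{a(z_j)}-b(z_i)\overline{b(z_j)}\big|^2 .$$
Expanding the right side writes it as $p_i^\top q_j$ with real vectors of length four. So $M$ is structured, and its data cost $O(n\log^2\nu)$ operations.

By Parseval's identity, $N\|x\|^2\le\|T(x)\|_F^2\le\nu N\|x\|^2$ for $x\in\mathbb R^N$. Hence $M$ has condition number at most $\nu B^2$, and Lemma 4.1 applies. ∎

*Proof of Corollary 4.3.* Write $\xi=(x,u)$, and collect the constraints in a block diagonal matrix $A(\xi)$ of order $\vartheta=O(n)$. Let $\Phi=-\log\det A$, and let $\xi_0$ be the given point.

We use the two-phase short-step method [24, Section 3.2], which allows convex quadratic objectives. It takes $O(\sqrt n\log(\nu B/\varepsilon))$ Newton steps. By the argument for (2.2), each exact step can be replaced by a bounded number of steps with small constant tolerance. It remains to show that the Newton matrices are well conditioned and structured.

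Each iterate is within local distance $1/2$ of a minimizer $\xi$ of $\Phi+\psi$. Here $\psi$ is a multiple of the objective or of the linear function $\langle\nabla\Phi(\xi_0),\cdot\rangle$. In both cases, $\nabla\psi$ is bounded on the feasible set by a polynomial in $\nu B/\varepsilon$. At the minimizer,
$$\operatorname{tr}\big(A(\xi)^{-1}A(\xi_0)\big)=\vartheta-\langle\nabla\psi(\xi),\xi-\xi_0\rangle .$$
So $A^{-1}$, and with it the Newton matrix, is polynomially bounded at every iterate. The Newton matrix is also at least $B^{-2}I$, because Dikin ellipsoids are feasible. Its condition number is therefore polynomial in $\nu B/\varepsilon$.

The Hessian of each term $f(b_j+D_jx)$ is structured, by the previous proof. Let $T_0=T(b_0+D_0x)$, and let $k$ and $F$ belong to $T_0$. The bordered block contributes the further term $-\log(u-y^*T_0^{-1}y)$. Its Hessian is a rank-one matrix plus a scalar multiple of the matrix with entries
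$$(D_0)_{ii}(D_0)_{jj}\operatorname{Re}\big(\overline{\chi_i}\,k(z_j,\bar z_i)\,\chi_j\big),\qquad \chi_j=v(z_j)^*T_0^{-1}y .$$
This matrix is structured, since
$$|z_i-z_j|^2k(z_j,\bar z_i)=(1-z_i\bar z_j)F(z_j,\bar z_i).$$
Diagonal matrices are structured, and so are symmetric rank-one matrices, because $[\,|z_i-z_j|^2\,]$ has rank at most three.

Eliminating $u$ therefore leaves a structured Schur complement, whose condition number is at most that of the Newton matrix. By Lemma 4.1, each step costs $O(n\log^4(\nu B/\varepsilon))$ operations. ∎

## References

1. Alkire, B., Vandenberghe, L.: Convex optimization problems involving finite autocorrelation sequences. Math. Program. 93 (2002)
2. Ammar, G.S., Gragg, W.B.: Superfast solution of real positive definite Toeplitz systems. SIAM J. Matrix Anal. Appl. 9 (1988)
3. Andersen, M.S., Dahl, J., Vandenberghe, L.: Logarithmic barriers for sparse matrix cones. Optim. Methods Softw. 28 (2013)
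4. Beylkin, G., Monzón, L.: Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. 28 (2010)
5. Bhaskar, B.N., Tang, G., Recht, B.: Atomic norm denoising with applications to line spectral estimation. IEEE Trans. Signal Process. 61 (2013)
6. Bini, D.A., Fiorentino, G., Gemignani, L., Meini, B.: Effective fast algorithms for polynomial spectral factorization. Numer. Algorithms 34 (2003)
7. Brent, R.P., Gustavson, F.G., Yun, D.Y.Y.: Fast solution of Toeplitz systems of equations and computation of Padé approximants. J. Algorithms 1 (1980). See also [2] for the positive definite case.
8. Chen, Y., Goulart, P.: An efficient IPM implementation for a class of nonsymmetric cones. arXiv:2305.12275
9. Dahl, J., Andersen, E.D.: A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization. Math. Program. 194 (2022)
10. Davis, M.M., Papp, D.: Dual certificates and efficient rational sum-of-squares decompositions for polynomial optimization over compact sets. SIAM J. Optim. 32 (2022)
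11. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley (1968)
12. Genin, Y., Hachez, Y., Nesterov, Yu., Van Dooren, P.: Optimization problems over positive pseudopolynomial matrices. SIAM J. Matrix Anal. Appl. 25 (2003)
13. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer (1983)
14. Goldberg, L.R.: Catalan numbers and branched coverings by the Riemann sphere. Adv. Math. 85 (1991)
15. Hansen, T.L., Jensen, T.L.: A fast interior-point method for atomic norm soft thresholding. Signal Process. 165 (2019)
16. Heins, M.: On a class of conformal metrics. Nagoya Math. J. 21 (1962)
17. Jiang, S., Natura, B., Weinstein, O.: A faster interior-point method for sum-of-squares optimization. Algorithmica 85 (2023)
18. Kapelevich, L., Andersen, E.D., Vielma, J.P.: Computing conjugate barrier information for nonsymmetric cones. J. Optim. Theory Appl., doi:10.1007/s10957-022-02076-1; arXiv:2201.04121
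19. Kraus, D., Roth, O.: Critical points of inner functions, nonlinear partial differential equations, and an extension of Liouville's theorem. J. Lond. Math. Soc. 77 (2008)
20. Lasserre, J.B.: A disintegration of the Christoffel function. C. R. Math. 360 (2022)
21. Martinsson, P.G., Rokhlin, V., Tygert, M.: A fast algorithm for the inversion of general Toeplitz matrices. Comput. Math. Appl. 50 (2005)
22. Nesterov, Yu.: Squared functional systems and optimization problems. In: High Performance Optimization. Kluwer (2000)
23. Nesterov, Yu.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
24. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
25. Papp, D., Yıldız, S.: Sum-of-squares optimization without semidefinite programming. SIAM J. Optim. 29 (2019)
26. Semmler, G., Wegert, E.: Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems. Anal. Math. Phys. 9 (2019)
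27. Simon, B.: Orthogonal Polynomials on the Unit Circle, Part 1. American Mathematical Society (2005)
28. Vandebril, R., Van Barel, M., Mastronardi, N.: Matrix Computations and Semiseparable Matrices, Vol. 1. Johns Hopkins University Press (2008)
29. Zhang, R.-J., Fu, W., Dai, Y.-H.: A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling. arXiv:2608.09206
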